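# Evaluations per Cone versus Number of Cones in Generalized Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conical algorithms minimize a nonnegative convex function plus a product of $k$ positive convex functions by bounding a quasiconcave function on simplicial cones. We study the worst-case number of cones needed when each bound may use $r$ convex programs besides the values at the corners of its cone. The relative tolerance $\varepsilon$ is assumed small in terms of $k$, $r$ and the initial cone. For bounds relying only on quasiconcavity and monotonicity, and fixed $1\le r\le k-1$, this number is $\Theta(\varepsilon^{-(k-1)+r/2})$. For arbitrary bounds, arbitrary conical partitions and every $r\ge k$, we determine it up to a factor $e^{O(k)}$. The work, counted as $r$ times the number of cones, can come within a factor $e^{O(k)}$ of the unrestricted optimum if and only if $r$ is at least exponential in $k$.

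**Key words:** Multiplicative programming, conical algorithm, quasiconcave minimization, complexity lower bounds.

## 1. Introduction

We study conical algorithms for the problem

$$(GCMP)\qquad f^*=\min_{x\in G}\Big(f(x)=f_0(x)+\prod_{i=1}^k f_i(x)\Big).$$

Here $k\ge2$, the set $G\subset\mathbb R^n$ is nonempty, compact and convex, and every $f_i$ is convex on $\mathbb R^n$. We assume that $f_1,\dots,f_k>0$ and $f_0\ge0$ on $G$. The last condition can be met by adding a constant.

The problem is NP-hard already for two linear factors (Matsui [10]). For $f_0=0$, Kuno *et al.* [9] reduce it to concave minimization in $k$ variables, and approximation schemes for related problems of fixed rank are known (see, e.g., Goyal and Ravi [6]).

For general $f_0$, Jaumard, Meyer and Tuy [8] reduce it to minimizing a quasiconcave function $\varphi$, each value of which costs one convex program. Their conical algorithm SOLQCM comes with two bounds. The *cutting plane bound* uses $k$ evaluations of $\varphi$ per cone. The *simplicial bound* uses one, besides the values at the corners, but exists only for $k=2$. In their Example 14 they show that a natural extension of it can require $2^k-1$ evaluations, and they doubt that this could be efficient. Two questions remain. How few evaluations per cone suffice when $k\ge3$? And can exponentially many be worth their price?

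The closest earlier work considers bounds of a given form or accuracy. Hansen *et al.* [7] look for the best simplicial and double-simplicial bounds in concave minimization. Du and Kearfott [4] and Wechsung *et al.* [18] relate the accuracy of a bound to the number of boxes visited near a minimizer. In integer programming, Basu *et al.* [2] trade the sparsity of disjunctions against the size of the tree. The exponent $(k-1)/2$ is classical in polyhedral approximation (Dudley [5]). We know of no earlier result giving the number of cones as a function of the cost of a bound, over all bounds and all shapes of cones.

The aim of this paper is to find that function, in the worst case and for small $\varepsilon$. There are two thresholds.

*(i)* Among bounds which, like those of [8], use only quasiconcavity and monotonicity, one evaluation gives the exponent $k-\frac32$ of $1/\varepsilon$. Each further evaluation lowers it by exactly $\frac12$, until $k-1$ evaluations give the optimal exponent $(k-1)/2$ (Theorem 12). The restriction on the bounds is necessary here (Remark 17).

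*(ii)* With polynomially many convex programs of any kind per cone, a factor $k^{k/2}$ is lost, up to factors $e^{O(k)}$. The loss can be reduced to $e^{O(k)}$ exactly when exponentially many are allowed (Theorem 13 and Corollary 14). The partitions that achieve this are not obtained by bisection.

Section 2 defines the cost of a bound. Section 3 gives an instance on which fathomed cones must be small. Section 4 constructs matching bounds and partitions. The theorems are proved, and applied to the bounds of [8], in Section 5.

## 2. The Cost of a Bound

Put $d=k-1$, $\Pi(t)=\prod_i t_i$, $g=\Pi^{1/k}$ and $\mathcal H=\{t\in\mathbb R^k_+:\Pi(t)=1\}$. By [8, Lemma 2 and Theorem 3], the function

$$\varphi(t)=\min_{x\in G}\Big\{f_0(x)+\Big(\frac1k\sum_{i=1}^k t_if_i(x)\Big)^k\Big\}$$

is continuous, nondecreasing and quasiconcave on $\mathbb R^k_+$, and $\min_{\mathcal H}\varphi=f^*$. Since $f_0\ge0$,

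$$\varphi(\lambda t)\ge\lambda^k\varphi(t)\qquad(0\le\lambda\le1).\tag{1}$$

Logarithms and inverses of vectors are taken componentwise, and $|\cdot|$ is the Euclidean norm. For $t\in\mathcal H$ let $\ell_t(s)=\frac1k\sum_i s_i/t_i$. For $s\in\mathcal H$, the arithmetic-geometric mean inequality gives $\ell_t(s)\ge1$, with equality only for $s=t$. The components of $z=\log s-\log t$ sum to zero, so

$$k\log\ell_t(s)=\tfrac12|z|^2+O(|z|^3)\qquad(z\to0).\tag{2}$$

A *cone* $K$ is always generated by $k$ linearly independent positive vectors. Its edges meet $\mathcal H$ in the set $V=\{t^1,\dots,t^k\}$ of its *corners*. Its *base* $U=\operatorname{conv}\{u^1,\dots,u^k\}$ is its section by $H^0=\{u:\sum_i u_i=1\}$.

Let $h(u)=u/g(u)$ and $\Lambda=\log h$. Then $\Lambda$ is a diffeomorphism from the positive part of $H^0$ onto $Z=\{z:\sum_i z_i=0\}$. We write $\mu(K)$ for the $d$-dimensional volume of $\Lambda(U)=\log(K\cap\mathcal H)$.

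DEFINITION 1. Let $S\subset\mathbb R^k_+$ have at most $r$ points and satisfy

$$K\cap\mathcal H\subseteq\operatorname{conv}(V\cup S)+\mathbb R^k_+.\tag{3}$$

Then $\min_{V\cup S}\varphi$ is a *vertex bound of cost $r$* for $K$.

A vertex bound is a lower bound for $\varphi$ on $K\cap\mathcal H$. The two bounds of [8] are vertex bounds of costs $k$ and $1$.

REMARK 2. Quasiconcavity and monotonicity give nothing better. Let $S$ be finite, $\beta\le\min_V\varphi$ and $S'=\{s\in S:\varphi(s)\ge\beta\}$. If (3) fails for $S'$, there are $t\in K\cap\mathcal H$ and $y\ge0$ with $y\cdot t<y\cdot s$ for all $s\in V\cup S'$. Choose a continuous nondecreasing $\theta$ with $\theta(y\cdot t)<\beta$ and $\theta(y\cdot s)\ge\varphi(s)$ on $V\cup S$. Then $s\mapsto\min\{\varphi(s),\theta(y\cdot s)\}$ is quasiconcave and nondecreasing. It agrees with $\varphi$ on $V\cup S$, yet is less than $\beta$ at $t$.

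We also consider bounds that exploit all the structure of the problem. A *convex program* is a problem $\inf_{x\in G}F(x)$ with $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ convex, so additional convex constraints are allowed. An evaluation of $\varphi$ is an example (take the positive part of the weighted sum outside $G$).

DEFINITION 3. A family of convex programs *certifies* $\beta$ on $X\subseteq\mathcal H$ if the inequality $\varphi\ge\beta$ holds on $X$ whenever $G$ is replaced by a compact convex set $\tilde G\supseteq G$ that leaves unchanged the values of these programs and the range of every $f_i$. The number $\beta$ is a *general bound of cost $r$* for $K$ if the evaluations at the corners, together with at most $r$ further programs, certify it on $K\cap\mathcal H$.

Any valid deduction from these programs, their optimal solutions, the functions $f_i$ and their ranges is a general bound. In particular, every vertex bound is a general bound of the same cost.

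Fix an initial cone $K^0$ with base $U^0$. Let $N_r(\varepsilon)$ be the least $N$ such that, for every instance, $K^0$ has a partition into at most $N$ cones, each with a vertex bound of cost $r$ and value at least $e^{-\varepsilon}f^*$. Define $\tilde N_r(\varepsilon)\le N_r(\varepsilon)$ in the same way with general bounds. The partition and the programs may depend on the instance, so lower bounds on these numbers apply to adaptive algorithms.

Our upper bounds will not depend on the instance. Call $S$ an *$\varepsilon$-support* of $K$ if (3) holds and $\Pi\ge e^{-\varepsilon}$ on $S$.

LEMMA 4. *The vertex bound given by an $\varepsilon$-support is at least $e^{-\varepsilon}f^*$. Suppose moreover that $K^0$ contains a minimizer of $\varphi$ over $\mathcal H$, and that each cone of a partition of $K^0$ has an $\varepsilon$-support. Let $s$ minimize $\varphi$ over all corners and support points, and let $x$ attain $\varphi(s)$. Then $f(x)\le e^\varepsilon f^*$.*

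*Proof.* The first assertion follows from (1) and monotonicity. For the second, $\varphi(s)\le f^*$ by (3). The arithmetic-geometric mean inequality gives $\varphi(s)\ge f_0(x)+\Pi(s)\prod_{i\ge1}f_i(x)\ge e^{-\varepsilon}f(x)$. ■

The volume $\omega_d$ of the unit ball satisfies $(4/d)^{d/2}\le\omega_d\le(18/d)^{d/2}$. We shall compare the work of an algorithm with

$$M(\varepsilon)=\frac{\mu(K^0)}{\omega_d\,(2\sqrt\varepsilon)^d}.\tag{4}$$

Constants implied in estimates for $\varepsilon\to0$, and the meaning of "small $\varepsilon$", may depend on $k$, $r$ and $K^0$. The constants $c,C,C_1,C_2,C_3$ are absolute, and we do not optimize them.

## 3. The Size of a Fathomed Cone

### 3.1. Construction of a Hard Instance

Choose a cone $K^1$ whose interior contains $K^0\setminus\{0\}$, and $B>1$ with $K^1\cap\mathcal H\subset(1/B,B)^k$. Throughout Section 3 the instance is

$$f_0=0,\qquad f_i(x)=x_i,\qquad G=\{x\in[1/B,B]^k:\Pi(x)\ge1\}.\tag{5}$$

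Let $m(a)=\min_{x\in G}a\cdot x$, so that $\varphi(s)=(m(s)/k)^k$. For $t\in\mathcal H\cap(1/B,B)^k$ we have $t^{-1}\in G$, hence $m(t)=k$ and $\varphi(t)=1=f^*$.

We call a cone *fathomed* if it meets $K^0\cap\mathcal H$ and has a bound of value at least $e^{-\varepsilon}$. It need not lie in $K^0$. The next lemma uses the standard device of a hidden perturbation (see Nemirovsky and Yudin [12]).

LEMMA 5. *For small $\varepsilon$, independently of $\nu$, the following holds. If $\nu$ convex programs certify $e^{-\varepsilon}$ on $X\subseteq K^1\cap\mathcal H$, then $\log X$ is covered by $\nu$ balls of $Z$ of radius $2\sqrt\varepsilon$.*

*Proof.* For a program with objective $F$ and value $v$, the convex set $\{F<v\}$ misses $G$. If it is empty, enlarging $G$ cannot change $v$, and we discard the program. Otherwise fix a unit vector $a$ with $a\cdot x\le m(a)$ on $\{F<v\}$.

Let $t\in X$, $y=e^{-3\varepsilon/(2k)}t^{-1}$ and $\tilde G=\operatorname{conv}(G\cup\{y\})$. For small $\varepsilon$, each factor still has range $[1/B,B]$. The new value of $\varphi(t)$ is at most $e^{-3\varepsilon/2}$, so the value of some program changes. Its set $\{F<v\}$ then contains a point of $\tilde G\setminus G$, and therefore its vector $a$ satisfies

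$$a\cdot y\le m(a).\tag{6}$$

It follows that $0\le a\cdot t^{-1}-m(a)\le|t^{-1}-y|=O(\varepsilon)$. The function $a\cdot t^{-1}-m(a)$ is continuous on the compact set of pairs with $|a|=1$ and $t\in K^1\cap\mathcal H$. It vanishes only if $a=t/|t|$, because $\Pi\ge1$ is the only constraint active at $t^{-1}$ and its gradient there is $t$. Hence $|a-t/|t||\to0$ uniformly as $\varepsilon\to0$.

For small $\varepsilon$, the point $s=h(a)$ is thus close to $t$ and lies in $(1/B,B)^k$. Then $m(s)=k$, and (6) reads $k\log\ell_t(s)\le3\varepsilon/2$. By (2), $|\log s-\log t|\le2\sqrt\varepsilon$. The centre $\log s$ depends only on the program. ■

COROLLARY 6. *Let $\varepsilon$ be small.*

*(a) At least $M(\varepsilon)$ convex programs are needed to certify $e^{-\varepsilon}$ on $K^0\cap\mathcal H$.*

*(b) A cone fathomed by a general bound of cost $r$ lies in $K^1$. Its base $U$ has diameter $O(\sqrt\varepsilon)$, and $\Lambda(U)$ is covered by $r+k$ balls of radius $2\sqrt\varepsilon$.*

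*Proof.* For (a), compare volumes. For (b), apply Lemma 5 to $X=K\cap K^1\cap\mathcal H$. Every connected subset of $\log X$ has diameter at most $4(r+k)\sqrt\varepsilon$. If $K\not\subseteq K^1$, then $X$ contains an arc from $K^0$ to the boundary of $K^1$, which is impossible for small $\varepsilon$. So $X=K\cap\mathcal H$, and it remains to note that $\Lambda^{-1}$ is Lipschitz on compact sets. ■

### 3.2. Thickness

A vertex bound of cost less than $d$ can fathom only very thin cones.

PROPOSITION 7. *Let $1\le r\le d-1$ and let $\varepsilon$ be small. If $K$ is fathomed by a vertex bound of cost $r$, its base lies in a rectangular box with $r$ sides of length $O(\sqrt\varepsilon)$ and $d-r$ sides of length $8B\varepsilon$.*

*Proof.* Every $s\in S$ has $m(s)\ge ke^{-\varepsilon/k}\ge k-\varepsilon$. The set $G$ contains $(1,\dots,1)$ and, as $K\subseteq K^1$, the points $t^{-1}$ for $t\in K\cap\mathcal H$. Hence

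$$\sum_i s_i\ge1,\qquad \ell_t(s)\ge1-\varepsilon/k\qquad(s\in S,\ t\in K\cap\mathcal H).\tag{7}$$

Let $\bar S=\{s/\sum_i s_i:s\in S\}\subset H^0$. We first show the following. If an affine function $w$ on $H^0$ has a gradient of norm one, is nonnegative on $U$, and vanishes at two vertices $u^i,u^j$, then

$$w(p)\le2B\varepsilon\quad\text{for some }p\in\bar S.\tag{8}$$

Extend $w$ to a linear form on $\mathbb R^k$. Its coefficients are its values at the unit vectors, so their absolute values are at most $\sqrt2$. Put $t=h(u^i+u^j)$ and consider the form

$$y=\ell_t+\frac{w}{2kB}.$$

Its coefficients are positive, since those of $\ell_t$ exceed $1/(kB)$. We have $y(t)=1$, while $y\ge\ell_t>1$ at every corner. By (3), some $s\in S$ has $y(s)\le1$. By (7), $w(s)\le2kB(1-\ell_t(s))\le2B\varepsilon$, and (8) follows.

Now choose a subspace $L\subset Z$ of dimension $r-1$ containing all differences of points of $\bar S$. Its orthogonal complement $L^\perp$ in $Z$ has dimension $d-r+1\ge2$. Let $D$ be the diameter of the projection of $U$ onto $L^\perp$, attained in the direction of a unit vector $v$. Let $v'\in L^\perp$ be any unit vector orthogonal to $v$, and let $b$ be the width of $U$ in direction $v'$.

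Project onto the plane spanned by $v$ and $v'$. The image of $U$ is a convex polygon $P$ of area at least $Db/2$ and perimeter at most $4D$. The image of $\bar S$ is a single point $\bar p$. For a side $E$ of $P$, let $w_E$ be the signed distance to its line, positive inside $P$. The endpoints of $E$ are images of vertices of $U$, so (8) gives $w_E(\bar p)\le2B\varepsilon$. Wherever $\bar p$ lies,

$$\frac{Db}2\le\operatorname{area}P=\frac12\sum_E\operatorname{length}(E)\,w_E(\bar p)\le4DB\varepsilon.$$

Thus $b\le8B\varepsilon$ for every unit vector $v'$ in a subspace of dimension $d-r$. The other $r$ widths are $O(\sqrt\varepsilon)$ by Corollary 6. ■

### 3.3. Volume

For larger $r$ we need the volume of a simplex that can be covered by few balls. For a regular simplex, the order given below corresponds to the entropy estimates of Schütt [17]. Affinely invariant estimates in which the simplex is extremal are studied by Paouris and Pathak [13]. We claim no novelty for the lemma and give an elementary proof of the form we need. The rounding in it is that of Babai [1].

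LEMMA 8. *Let $q$ be an integer with $1\le q\le d$. A simplex in $\mathbb R^d$ that is covered by at most $(ed/q)^{6q}$ unit balls has volume at most $(C_1\sqrt q)^d/d!$.*

*Proof.* Let the vertices be $0,v_1,\dots,v_d$. Let $\eta_i>0$ be the distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$, so that the volume is $\prod_i\eta_i/d!$. Put $b_i=\eta_i\sqrt q/2$ and consider the lattice points $x(a)=\sum_i a_iv_i/b_i$, $a\in\mathbb Z^d$. In the Gram–Schmidt basis, $\frac{\sqrt q}2x_i(a)$ equals $a_i$ plus a linear function of $a_{i+1},\dots,a_d$.

Fix a centre $z$, and let $n_i(a)=\lfloor\frac{\sqrt q}2(x_i(a)-z_i)+\frac12\rfloor$. The map $a\mapsto n(a)$ is injective, because $a_d,\dots,a_1$ can be recovered in turn. Also $|n_i(a)|\le\sqrt q\,|x_i(a)-z_i|$. So $|x(a)-z|\le1$ implies $\sum_i|n_i|\le\sum_i n_i^2\le q$. A unit ball therefore contains at most

$$\binom{2d+q}{q}\le(3ed/q)^q\le(ed/q)^{3q}$$

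lattice points. Hence the number $Q$ of vectors $a\in\mathbb Z^d_+$ with $\sum_i a_i/b_i\le1$ satisfies

$$Q\le(ed/q)^{9q}\le e^{9d}.\tag{9}$$

Let $I=\{i:b_i\ge18q\}$ and $j=|I|$. If $j=0$, then $\prod_i b_i\le(18q)^d$. Otherwise we estimate $Q$ from below in two ways, using only vectors supported on $I$.

First, $Q\ge\binom{j+18q}{18q}\ge(j/(18q))^{18q}$. With (9) this gives $j^2\le18^2edq$.

Second, rounding down shows that $Q$ is at least the volume of $\{a\in\mathbb R^I_+:\sum a_i/b_i\le1\}$, which is $\prod_{i\in I}b_i/j!$. With (9) this gives $\prod_{i\in I}b_i\le e^{9d}j^j$.

Since $\log x\le x/e$, we have $j\log(j/(18q))\le j^2/(18eq)\le18d$. Therefore

$$\prod_{i=1}^d b_i\le(18q)^d\,e^{9d}\Big(\frac j{18q}\Big)^j\le(18e^{27}q)^d.$$

As $\eta_i=2b_i/\sqrt q$, the lemma follows. ■

## 4. Bounds and Subdivisions

We return to arbitrary instances.

### 4.1. Bounds with at Most $k-1$ Evaluations

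We use the bisection rule of Maubach [11]. Applied to $\{1\ge x_1\ge\dots\ge x_j\ge0\}$, it gives, after $jl$ generations of bisections at midpoints of edges, $2^{jl}$ simplices each contained in an axis-parallel cube of side $2^{-l}$. By an affine map, any $j$-simplex is thus bisected into $2^{jl}$ simplices whose diameters are at most $j2^{-l}$ times its own. The bisected edge need not be a longest one.

PROPOSITION 9. *Let $1\le r\le d$. Bisections at midpoints of edges partition $K^0$ into $O(\varepsilon^{-d+r/2})$ cones, each of which has an $\varepsilon$-support of at most $r$ points.*

*Proof.* Let $\delta>0$ be small. First bisect $U^0$ into $O(\delta^{-d})$ simplices of diameter at most $\delta$. In each of them, keep $r$ vertices fixed and bisect the opposite face, of dimension $d-r$, into $O(\delta^{-(d-r)})$ simplices of diameter at most $\delta^2$. A bisection of that face is also a bisection of the whole simplex. We obtain $O(\delta^{-2d+r})$ bases with

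$$\operatorname{diam}U\le\delta,\qquad\operatorname{diam}\{u^{r+1},\dots,u^k\}\le\delta^2.$$

For such a base let $s^j=u^j/\ell_{t^1}(u^j)$. These are the points of the cutting plane bound [8, Proposition 8] for the hyperplane tangent at the corner $t^1$, and $s^1=t^1$. Let $s^*$ be the componentwise minimum of $s^{r+1},\dots,s^k$, and put

$$S=\{s^2,\dots,s^r,s^*\}.$$

Any $t\in K\cap\mathcal H$ equals $\sum_j\alpha_js^j$ with $\alpha\ge0$ and $\sum_j\alpha_j=\ell_{t^1}(t)\ge1$. Since $s^j\ge s^*$ for $j>r$, (3) holds.

By (2), $\Pi(s^j)=\ell_{t^1}(t^j)^{-k}=1-O(\delta^2)$. The map $u\mapsto u/\ell_{t^1}(u)$ is Lipschitz on $U^0$, uniformly in $t^1$. Hence $|s^*-s^k|=O(\delta^2)$ and $\Pi(s^*)=1-O(\delta^2)$. It suffices to take for $\delta$ a small multiple of $\sqrt\varepsilon$. ■

### 4.2. Grid Bounds

We need a triangulation with few simplices of a given diameter. It is provided by the classical computation of Miles for Poisson–Delaunay mosaics (see Schneider and Weil [16, Section 10.2]), which we repeat in a periodic setting.

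LEMMA 10. *For all sufficiently small $\delta$, a simplex $W\subset\mathbb R^d$ has a partition into at most $(C_2d/\delta)^d\operatorname{vol}W$ simplices of diameter at most $\delta$.*

*Proof.* Let $j=\lfloor3\sqrt d\rfloor+1$ and divide the torus $\mathbb R^d/3\mathbb Z^d$ into $j^d$ cubes, each of diameter less than $1$. Take a Poisson process on the torus with intensity $\rho=(j/3)^d\log(4j^d)$, and lift it to a periodic set in $\mathbb R^d$. Note that $\rho\omega_d\le32^{d/2}\log(4j^d)$, which is at most exponential in $d$.

With probability at least $3/4$ no cube is empty, and then all Delaunay cells have circumradius less than $1$. Points on a sphere of such a radius are distinct modulo $3\mathbb Z^d$. So these cells are almost surely simplices.

The Blaschke–Petkantschin formula [16, Theorem 7.3.1] states that the substitution $x_i=z+R\theta_i$, $|\theta_i|=1$, gives

$$dx_0\cdots dx_d=d!\,R^{d^2-1}\operatorname{vol}(\operatorname{conv}\{\theta_0,\dots,\theta_d\})\,dz\,dR\,d\theta_0\cdots d\theta_d.$$

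The last volume is at most $2^d/d!$, and the unit sphere has area $d\omega_d$. A ball of radius $R<1$ is empty with probability $e^{-\rho\omega_dR^d}$. By the Mecke formula, the expected number of Delaunay simplices of circumradius less than $1$, per unit volume, is at most

$$\frac{\rho^{d+1}(d\omega_d)^{d+1}2^d}{(d+1)!}\int_0^\infty R^{d^2-1}e^{-\rho\omega_dR^d}\,dR=\frac{2^dd^{d-1}}{d+1}\,\rho\omega_d.$$

By Markov's inequality, some outcome is a periodic triangulation with diameters at most $2$ and at most $2(2d)^d\rho\omega_d$ simplices per unit volume.

Scale it by $\delta/2$ and intersect it with $W$. Only $O(\delta^{1-d})$ simplices meet the boundary of $W$. Each of them leaves a polytope with at most $2d+2$ facets, which can be triangulated with a number of simplices depending only on $d$. Their contribution is negligible as $\delta\to0$. ■

The next bound evaluates $\varphi$ on a regular grid placed slightly below $\mathcal H$. Such grids are used for quadratic optimization by Bomze and de Klerk [3]. The sampling argument is Maurey's (see Pisier [14]).

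PROPOSITION 11. *Let $q\ge1$ be an integer. For small $\varepsilon$, the cone $K^0$ has a partition into at most*

$$\Big(\frac{C_3\,d\min\{q,d\}}{q^2}\Big)^{d/2}M(\varepsilon)$$

*cones, each of which has an $\varepsilon$-support of $\binom{d+q}{d}$ points.*

*Proof.* Partition $U^0$, independently of $\varepsilon$, into simplices $W$ so small that, with $A$ the derivative of $\Lambda$ at a point of $W$,

$$g(\xi)\le2g(\xi'),\qquad\tfrac12|Av|\le|\Lambda'(\xi)v|\le2|Av|\qquad(\xi,\xi'\in W,\ v\in Z).\tag{10}$$

In the norm $|A\cdot|$, the volume of $W$ is at most $2^d\operatorname{vol}\Lambda(W)$. Apply Lemma 10 to each $W$ in this norm, with

$$\delta^2=\frac{\varepsilon q^2}{8\min\{q,d\}}.$$

This gives at most $(2C_2d/\delta)^d\mu(K^0)$ simplices. By (4), this number satisfies the stated bound.

Let $U$ be one of them. Put

$$\Gamma=\Big\{\frac1q\sum_j a_ju^j:a\in\mathbb Z^k_+,\ \sum_j a_j=q\Big\},\qquad S=e^{-\varepsilon/k}h(\Gamma).$$

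Then $S$ has $\binom{d+q}d$ points and $\Pi=e^{-\varepsilon}$ on $S$. It remains to prove (3).

Let $u\in U$ have barycentric coordinates $\alpha_j$. Put $a_j=\lfloor q\alpha_j\rfloor$ and $l=q-\sum_j a_j$, so that $0\le l\le\min\{q,d\}$. Draw $l$ independent indices with probabilities $(q\alpha_j-a_j)/l$, and increase $a_j$ by one each time $j$ is drawn. The resulting random point $p\in\Gamma$ satisfies

$$\mathbb Ep=u,\qquad\mathbb E|A(p-u)|^2\le l\delta^2/q^2\le\varepsilon/8.$$

The components of $\Lambda'(\xi)v$ are $v_i/\xi_i-\frac1k\sum_j v_j/\xi_j$, and differentiation gives

$$g''(\xi)[v,v]=-\frac{g(\xi)}k\,|\Lambda'(\xi)v|^2.$$

By Taylor's formula and (10),

$$\mathbb Eg(p)\ge g(u)\Big(1-\frac4k\,\mathbb E|A(p-u)|^2\Big)\ge g(u)\Big(1-\frac\varepsilon{2k}\Big)\ge e^{-\varepsilon/k}g(u).$$

Since $u=\mathbb E[g(p)h(p)]$, the point $e^{-\varepsilon/k}u/\mathbb Eg(p)$ lies in $\operatorname{conv}S$. By the last inequality, it is componentwise at most $u/g(u)=h(u)$. This proves (3). ■

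## 5. The Number of Cones

### 5.1. General Case

THEOREM 12. *Fix $k\ge2$, $r\ge1$ and $K^0$. As $\varepsilon\to0$, the number of cones needed with vertex bounds of cost $r$ is*

$$N_r(\varepsilon)=\Theta\big(\varepsilon^{-(k-1)+\min\{r,\,k-1\}/2}\big).$$

*This order is attained by bisections at midpoints of edges.*

*Proof.* The upper bound follows from Lemma 4 and Proposition 9, applied with $\min\{r,d\}$. For the lower bound take instance (5). The base of a fathomed cone has volume $O(\varepsilon^{d/2})$ by Corollary 6, and volume $O(\varepsilon^{d-r/2})$ if $r<d$ by Proposition 7. These bases must cover $U^0$. ■

THEOREM 13. *There are absolute constants $c,C>0$ with the following property. Let $r\ge k\ge2$, and let $q$ be the largest integer with $\binom{d+q}d\le r$. For every $K^0$ and every $\varepsilon$ small in terms of $k$, $r$ and $K^0$,*

$$\Big(c\Big(1+\frac dq\Big)\Big)^{d/2}\le\frac{r\,\tilde N_r(\varepsilon)}{M(\varepsilon)}\le\frac{r\,N_r(\varepsilon)}{M(\varepsilon)}\le\Big(C\Big(1+\frac dq\Big)\Big)^{d/2}.$$

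*Proof.* Note that $q\ge1$ and $r<\binom{d+q+1}d$. Hence $r\le4^d$ if $q\le d$, and $r\le(2eq/d)^d$ if $q>d$. In both cases the upper bound follows from Lemma 4 and Proposition 11.

For the lower bound take instance (5) and a fathomed cone $K$. By Corollary 6, $\mu(K)\le2r\omega_d(2\sqrt\varepsilon)^d$. Thus $r\tilde N_r\ge M/2$, which settles the case $q>d$.

Let $q\le d$ and $b=\binom{d+q}q$, so that $b\ge k$. Then $r<bk\le b^2$ and

$$r+k\le b^3\le(2ed/q)^{3q}\le(ed/q)^{6q}.$$

Let $\Lambda_1$ be the first-order Taylor polynomial of $\Lambda$ at a point of the base $U$. Since $\operatorname{diam}U=O(\sqrt\varepsilon)$, we have $|\Lambda-\Lambda_1|=O(\varepsilon)$ on $U$, and the ratio of their Jacobians is $1+O(\sqrt\varepsilon)$. For small $\varepsilon$, the simplex $\Lambda_1(U)$ is therefore covered by $r+k$ balls of radius $3\sqrt\varepsilon$, and Lemma 8 gives

$$\mu(K)\le2\operatorname{vol}\Lambda_1(U)\le\frac{2(3C_1\sqrt{q\varepsilon})^d}{d!}.\tag{11}$$

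Using (4), $d!\ge(d/e)^d$ and $\omega_d\ge(4/d)^{d/2}$, we obtain

$$\frac{\tilde N_r}{M}\ge\frac12\Big(\frac4{3eC_1}\Big)^d\Big(\frac dq\Big)^{d/2}.\tag{12}$$

Since $1+d/q\le2d/q$, the proof is complete. ■

By Corollary 6(a) and the case $q=d$, the least total number of convex programs needed in the worst case, by any method, is $M(\varepsilon)$ up to a factor $e^{O(k)}$. Theorem 13 therefore measures the loss caused by limiting the cost of a bound.

COROLLARY 14. *Let $r=r(k)\ge k$, and let $\varepsilon$ be small as in Theorem 13. For vertex bounds and general bounds alike, the ratio of $r$ times the number of cones needed to $M(\varepsilon)$ is:*

*(a) $k^{k/2}e^{\pm O(k)}$ if $r$ is bounded by a fixed polynomial in $k$;*

*(b) at most $e^{O(k)}$ if and only if $\log r=\Omega(k)$.*

*Proof.* In case (a), $q$ is bounded. For (b), the ratio is at most $e^{O(k)}$ if and only if $q=\Omega(d)$. This is equivalent to $\log r=\Omega(d)$, because

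$$\min\{q,d\}\log2\le\log r\le(q+1)\log\frac{e(d+q+1)}{q+1}.\qquad■$$

Inequality (12) concerns the number of cones itself. Sharing programs between cones may reduce the number of distinct programs, but cannot remove the loss in running time.

### 5.2. Special Cases

The lower bounds above hold for every family of fathomed cones that covers $K^0$. On instance (5), every point of $K^0\cap\mathcal H$ is optimal, so the initial cone of SOLQCM contains $K^0$ by [8, Proposition 5]. Since $f^*=1$, the lower bounds apply to that algorithm with the absolute tolerance $1-e^{-\varepsilon}$.

REMARK 15. Thin cones are essential in Theorem 12. Suppose that $r\le k-2$ and that each base contains a ball of radius a fixed fraction of its diameter. Proposition 7 then forces diameter $O(\varepsilon)$, so $\Omega(\varepsilon^{-(k-1)})$ cones are needed.

For $k=3$, bisection at the midpoint of a longest edge has this property, because no angle falls below half the smallest initial angle (Rosenberg and Stenger [15]). With that rule, every vertex bound of cost one needs $\Omega(\varepsilon^{-2})$ cones. The best subdivision needs $\Theta(\varepsilon^{-3/2})$, and a second evaluation gives $\Theta(\varepsilon^{-1})$.

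REMARK 16. The cutting plane bound has $r=k$ and $q=1$, so it incurs the loss in Corollary 14(a) under every subdivision.

The polytope $P$ of [8, Example 14] incurs it too, despite its exponential cost. This polytope is the part of $K$ that lies below the hyperplane through the corners and satisfies $\ell_{t^j}\ge1$ for all $j$. Suppose that $\min_P\varphi$ fathoms $K$ on instance (5). This is a vertex bound whose cost depends only on $k$, so Corollary 6 applies. For $t\in K\cap\mathcal H$ and $\lambda=\min_j\ell_{t^j}(t)$ we have $t/\lambda\in P$, whence $\lambda^{-k}=\varphi(t/\lambda)\ge e^{-\varepsilon}$. By (2), $\Lambda(U)$ is covered by $k$ balls of radius $2\sqrt\varepsilon$. So (11) holds with $q=1$.

The doubt expressed in [8] about this polytope is thus justified. The grid bound with $q=d$, which uses fewer than $4^k$ evaluations, reduces the loss to $e^{O(k)}$.

REMARK 17. Theorem 12 does not extend to general bounds. With the points $s^j$ of Proposition 9, inequality (1) gives $\varphi(s^j)\ge\Pi(s^j)\varphi(t^j)$. Hence

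$$\min_j\ \ell_{t^1}(t^j)^{-k}\,\varphi(t^j)$$

is a general bound of cost zero. It is at least $(1-O(\delta^2))f^*$ on bases of diameter $\delta$. Together with Corollary 6, this gives $\tilde N_r(\varepsilon)=\Theta(\varepsilon^{-(k-1)/2})$ for every fixed $r\ge0$. The threshold $k-1$ is therefore the price of using only quasiconcavity and monotonicity, whereas the exponential threshold holds for all bounds in the sense of Definition 3.
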